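# Variance Reduction without Reshuffling Overfits: Sharp Rates and How Often to Reshuffle

Claude

*Autonomous unpublished manuscript*

## Abstract

SVRG can visit the data in a fixed cyclic order, in an order shuffled once, or in an order reshuffled every epoch. For smooth convex losses and stepsizes of order $1/(nL)$, Malinovsky, Sailanbayev and Richtárik (2021) proved the same training guarantee for all three versions. We ask whether they also predict equally well on new data, and show that they do not. Write the stepsize as $\alpha/(nL)$. First, Cyclic SVRG and Shuffle-Once SVRG can have excess risk $\Omega(\alpha^8/\log^2 n)$ on a noiseless problem of dimension $O(n\log n)$, whatever the stopping time and however the epoch iterates are averaged. Second, we prove a matching upper bound, so for constant $\alpha$ their sample complexity is $\exp(\Theta(\varepsilon^{-1/2}))$. Third, SVRG with random reshuffling attains the optimal statistical rate at the same stepsize. Finally, the longest a permutation can be reused without losing the $n^{-1/2}$ rate is $\Theta(\alpha^{-3}\log n)$ epochs, unless $\alpha$ is so small that no reshuffling is needed.

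## 1 Introduction

A supervised learner wants a model $x\in\mathbb R^d$ with small population risk $F(x)=\mathbb E_z\,\ell(x;z)$. It sees only independent examples $S=(z_1,\dots,z_n)$, and so it runs an optimization method on

$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\ell(x;z_i).$$

In high dimension, some minimizers of $f$ can have large population risk even when the losses are smooth and convex (Shalev-Shwartz et al., 2010; Feldman, 2016). It therefore matters which point the method selects.

**Variance reduction and shuffling.** SVRG (Johnson & Zhang, 2013) corrects each stochastic gradient using gradients at a control vector. Building on Mishchenko et al. (2020), Malinovsky et al. (2021) view this correction as a zero-sum linear perturbation of the losses. They obtain training error $O(1/T)$ after $T$ epochs under random reshuffling (RR), under a single shuffle (SO), and in cyclic order. Further convergence results for shuffled variance reduction appear in Huang et al. (2021) and Medyakov et al. (2025). These guarantees concern $f$.

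**Generalization.** Without variance reduction, a gradient step on a smooth convex loss is nonexpansive. This gives generalization bounds for SGD (Hardt et al., 2016; Lei & Ying, 2020). For Lipschitz losses, the bound is the same for every order chosen independently of the data (Nikolakakis et al., 2023).

For standard SVRG, Meng et al. (2016) and Charles & Papailiopoulos (2018) use strong convexity or related growth conditions. The closest work is Lei et al. (2026), who obtain excess risk $O(n^{-1/2})$ for suitably tuned SVRG on smooth convex losses. None of these results suggests that reusing a permutation could be harmful.

**Methods that overfit.** Gradient descent and multi-pass SGD can overfit on *nonsmooth* convex losses (Amir et al., 2021; Schliserman et al., 2024; Livni, 2024; Vansover-Hager et al., 2025). On smooth losses, Nesterov's method is exponentially unstable (Attia & Koren, 2021), and sharpness-aware methods can overfit (Schliserman et al., 2025).

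Our lower bound borrows four ideas from this literature. Nearly orthogonal directions that only unseen examples penalize come from Feldman (2016). Writing the sample into the iterate and decoding it comes from Schliserman et al. (2024). Realizing sample-dependent gradients by convex interpolation comes from Livni (2024). Changing the curvature along the trajectory to amplify a perturbation comes from Attia & Koren (2021). What we add is a way for the SVRG correction to do the amplifying, at a rate that we prove is the fastest possible.

## 2 Contributions

Let $\gamma$ be the stepsize, $L$ the smoothness constant and $\alpha=\gamma nL$. In the convex case, Malinovsky et al. allow $\alpha\le 1/(2\sqrt2)$ for Cyclic SVRG and $\alpha\le1/\sqrt2$ for RR-SVRG and SO-SVRG. All of our results apply at $\alpha=1/(2\sqrt2)$. Table 1 summarizes them.

⋄ **Fixed orders.** Cyclic SVRG and SO-SVRG pay an additional excess risk of order $\alpha^8/\log^2n$, and both exponents are sharp (Theorems 2 and 3). The same holds for every deterministic sequence of permutations.

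⋄ **Random reshuffling.** RR-SVRG has no such term. Its last iterate attains the optimal rate without a Lipschitz assumption (Theorem 4).

⋄ **Occasional reshuffling.** The change between the two behaviors occurs when each permutation is kept for $\Theta(\alpha^{-3}\log n)$ epochs (Theorems 2 and 5).

**Table 1.** Worst-case excess risk with the best number of epochs, for smooth convex Lipschitz losses with a common minimizer. In our rows $\alpha\le 1/2$ is fixed. Problem constants are omitted.

| Algorithm | Order | Excess risk | Citation |
|---|---|---|---|
| Plain gradient steps | cyclic, SO or RR | $O(n^{-1/2})$ | Nikolakakis et al. (2023) with Mishchenko et al. (2020) |
| SVRG, tuned | standard sampling | $O(n^{-1/2})$ | Lei et al. (2026) |
| SVRG | cyclic or SO | $\Theta(\alpha^8/\log^2n)$ | this paper |
| SVRG | period $\ge C\alpha^{-3}\log n$ | $\Theta(\alpha^8/\log^2n)$ | this paper |
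| SVRG | period $\le\frac12\alpha^{-3}\log n$ | $O(n^{-1/2})$ | this paper |
| SVRG | RR | $O(1/n)$ | this paper |

## 3 Description of Algorithms

Given a point $y$ and a permutation $\pi=(\pi_0,\dots,\pi_{n-1})$, one epoch computes

$$x^0=y,\qquad x^{i+1}=x^i-\gamma\big(\nabla f_{\pi_i}(x^i)-\nabla f_{\pi_i}(y)+\nabla f(y)\big),\qquad \Phi_\pi(y)=x^n. \tag{1}$$

Every method below iterates $x_{t+1}=\Phi_{\pi^t}(x_t)$.

- **Cyclic SVRG** uses one deterministic permutation throughout.
- **SO-SVRG** uses one uniformly random permutation throughout.
- **RR-SVRG** draws an independent uniform permutation in each epoch.
- **SVRG with period $r$** draws an independent uniform permutation at epochs $0,r,2r,\dots$ and keeps it in between.

The first three are Algorithms 3, 2 and 1 of Malinovsky et al. (2021). The fourth interpolates between RR ($r=1$) and SO ($r=\infty$).

## 4 Assumptions and Notation

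**Assumption 1.** Each $\ell(\cdot;z)$ is convex with $L$-Lipschitz gradient. The risk $F$ is finite and has a minimizer $x_*$, and $\sigma_*^2=\mathbb E\|\nabla\ell(x_*;z)\|^2$ is finite. The initial point is deterministic, with $\|x_0-x_*\|\le R$. The $n\ge3$ examples are i.i.d., and the permutations are independent of them.

We write $\mathcal E(x)=F(x)-F(x_*)$ for the excess risk and $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$ for the Bregman divergence. The symbols $\lesssim$ and $\asymp$ hide absolute constants. Our benchmark is the usual tradeoff for early-stopped gradient descent,

$$\mathcal G_T=\frac{LR^2}{\alpha T}+\frac{\alpha T\sigma_*^2}{Ln}.$$

**Definition 1 (Gradient variation).** For the epoch (1), let

$$U^2=\frac1n\sum_{i=0}^{n-1}\|\nabla f_{\pi_i}(x^i)-\nabla f_{\pi_i}(y)\|^2.$$

We write $U_t$ for its value in epoch $t$.

## 5 Expansion via Linear Perturbations

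An epoch consists of plain gradient steps on the perturbed losses $f_i(x)+\langle\nabla f(y)-\nabla f_i(y),x\rangle$. Two runs with different control vectors receive different perturbations, so they can move apart. The following lemma bounds this effect.

**Lemma 1.** *Let each $f_i$ be convex and $L$-smooth, and let $\alpha\le1/2$. For two epochs with the same permutation, started at $y$ and $y'$, with gradient variations $U$ and $U'$,*

$$\|\Phi_\pi(y)-\Phi_\pi(y')\|^2\le\|y-y'\|^2+\alpha^3\min\Big\{\frac{\|y-y'\|^2}4,\ \frac{U^2+U'^2}{L^2}\Big\}.$$

*If $\pi$ is uniform and independent of $y,y'$, the expectation over $\pi$ of the left side is at most $\big(1+\frac{\alpha^3}{2n}\big)\|y-y'\|^2$.*

Factors $1+O(\alpha^3)$ and $1+O(\alpha^3/n)$ also appear in the recursions of Malinovsky et al. for the distance to the optimum. Theorem 1 shows that they can be removed there. For the distance between two runs, they determine the answer.

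Informally, changing one example moves the iterate by $n^{-O(1)}$. With a fixed order, this difference can become significant after $t_0\asymp\alpha^{-3}\log n$ epochs. By then the gradient has size about $LR/(\alpha t_0)$. The second term of the minimum, together with Theorem 1, limits all later growth of the squared distance to about

$$\frac{\alpha^4R^2}{(\alpha t_0)^2}\asymp\frac{\alpha^8R^2}{\log^2n}.$$

With reshuffling, growth is $n$ times slower and training ends before it matters.

## 6 Generalization Analysis

### 6.1 Training with an Arbitrary Order

On the training loss, an epoch behaves like a step of gradient descent.

**Theorem 1.** *Let each $f_i$ be convex and $L$-smooth, and let $\alpha\le1/2$. For any permutations, $f(x_t)$ and $\|\nabla f(x_t)\|$ are nonincreasing. Moreover, for all $w\in\mathbb R^d$, $T\ge1$ and $s\ge0$,*

$$f(x_T)-f(w)\le\frac{L\|x_0-w\|^2}{2\alpha T},\qquad \sum_{t\ge s}U_t^2\le11\alpha\|\nabla f(x_s)\|^2.$$

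### 6.2 Analysis of Cyclic SVRG and SO-SVRG

These well-behaved training curves can hide overfitting.

**Theorem 2.** *There are absolute constants $c,C,n_0>0$ with the following property. Let $n\ge n_0$, $1/n\le\alpha\le1$ and $L,R>0$. Fix any permutations for the first $\lceil C\alpha^{-3}\log n\rceil$ epochs; later ones may be arbitrary.*

*Then there is a problem in dimension $d\le Cn\log n$ that satisfies Assumption 1, whose losses are nonnegative, $2LR$-Lipschitz and zero at $x_*$. On this problem, with probability at least $1-1/n$, we have $f(x_t)\to0$ and yet*

$$\mathcal E(\hat x)\ge c\,\frac{\alpha^8LR^2}{\log^2n}\qquad\text{for every convex combination }\hat x\text{ of }x_0,x_1,x_2,\dots$$

*The same conclusion holds for SO-SVRG and for SVRG with any period $r\ge C\alpha^{-3}\log n$.*

The bound holds for all combinations simultaneously, so selecting a stopping time on validation data does not help. Switching off variance reduction does help, by the first row of Table 1. The next theorem shows that the construction is the worst possible.

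**Theorem 3.** *Let Assumption 1 hold, $\alpha\le1/2$ and $1\le T\le n/\alpha$. For any data-independent choice of permutations,*

$$\mathbb E\,\mathcal E(x_T)\lesssim\mathcal G_T+\frac{\alpha^8LR^2}{\log^2n}.$$

**Corollary 1.** *Consider Cyclic SVRG or SO-SVRG with $n\ge n_0$, $1/n\le\alpha\le1/2$, and the best choice of $T$.*

1. *Over problems with $\sigma_*=0$, the worst-case expected excess risk is $\Theta(\alpha^8LR^2/\log^2n)$ whenever $\alpha^8\ge n^{-1}\log^2n$.*
2. *Over problems with $\sigma_*\le LR$, it is $O(LR^2/\sqrt n)$ if and only if $\alpha=O(n^{-1/16}\log^{1/4}n)$.*
3. *For fixed $\alpha$ and $\varepsilon\to0$, the number of examples needed for excess risk $\varepsilon$ in either class is $\exp\big(\Theta(\alpha^4\sqrt{LR^2/\varepsilon})\big)$.*

The lower bounds follow from Theorem 2. For the upper bounds, take $T=\lfloor n/\alpha\rfloor$ in the first class and $T=\lfloor\sqrt n/\alpha\rfloor$ in the second.

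### 6.3 Analysis of RR-SVRG

**Theorem 4.** *Under the conditions of Theorem 3, RR-SVRG satisfies $\mathbb E\,\mathcal E(x_T)\lesssim\mathcal G_T$.*

**Corollary 2.** *If also $\sigma_*\le LR$, then $T=\lfloor\alpha^{-1}\min\{n,LR\sqrt n/\sigma_*\}\rfloor$ gives*

$$\mathbb E\,\mathcal E(x_T)\lesssim\frac{LR^2}n+\frac{\sigma_*R}{\sqrt n}.$$

This is the optimal rate for smooth convex learning (Srebro et al., 2010). On noiseless problems, reshuffling thus reduces the sample complexity from exponential to $O(LR^2/\varepsilon)$.

### 6.4 Analysis of Occasional Reshuffling

**Theorem 5.** *Under the conditions of Theorem 3, SVRG with period $r\le\frac12\alpha^{-3}\log n$ satisfies*

$$\mathbb E\,\mathcal E(x_T)\lesssim\mathcal G_T+\frac{LR^2}{\sqrt n}.$$

**Corollary 3.** *Suppose $\alpha\le1/2$ and $\alpha\, n^{1/16}/\log^{1/4}n\to\infty$. The longest period for which SVRG attains excess risk $O(LR^2/\sqrt n)$ on all problems with $\sigma_*\le LR$ is $\Theta(\alpha^{-3}\log n)$.*

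## 7 Conclusion

Cyclic, shuffle-once and reshuffled SVRG share a training guarantee, but reshuffling improves the worst-case sample complexity exponentially. For constant $\alpha$, reshuffling once every $\Theta(\log n)$ epochs is necessary and sufficient for the $n^{-1/2}$ rate.

These are worst-case statements. The constants in the lower bound are far from practical, and we make no claim about typical datasets. We have not treated $\alpha\gg1$, or the method RR-VR of Malinovsky et al., which refreshes its control vector at random times.

# Appendix

By rescaling, we take $L=1$ and $\alpha=\gamma n$ everywhere except in Appendix D. Within a single epoch we number the losses $f_0,\dots,f_{n-1}$ in the order of processing. For a list $v$ of $n$ vectors, $\bar v$ is its mean and $|v|^2=\frac1n\sum_i\|v_i\|^2$.

## A Basic Facts

If $\varphi$ is convex and $1$-smooth, then

$$\|\nabla\varphi(x)-\nabla\varphi(y)\|^2\le\min\big\{\langle\nabla\varphi(x)-\nabla\varphi(y),x-y\rangle,\ 2D_\varphi(x,y)\big\},$$

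and $x\mapsto x-\gamma\nabla\varphi(x)$ is nonexpansive for $\gamma\le2$. If also $\varphi\ge0$, then $\|\nabla\varphi\|^2\le2\varphi$, and hence $\varphi(x')\le2\varphi(x)+\|x-x'\|^2$.

**Proposition 1.** *Let $B^i(v)=\gamma\sum_{k<i}(v_k-\bar v)$. Then $\|B^i(v)\|\le\gamma n|v|/2$. If the list is put in uniformly random order, then $\mathbb E\|B^i(v)\|^2\le(\gamma n)^2|v|^2/(2n)$.*

*Proof.* The coefficient of $v_k$ is $\gamma(\mathbf 1[k<i]-i/n)$. The squares of these coefficients sum to $\gamma^2i(n-i)/n\le\gamma^2n/4$, so Cauchy–Schwarz gives the first claim. The variance formula for sampling without replacement gives $\mathbb E\|B^i(v)\|^2=\gamma^2\frac{i(n-i)}{n-1}(|v|^2-\|\bar v\|^2)$, which implies the second. ∎

**Proposition 2.** *If a vector-valued function $\Psi$ of a uniform permutation changes by at most $\kappa$ under any transposition, then $\mathbb E\|\Psi-\mathbb E\Psi\|^2\le n\kappa^2$.*

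*Proof.* This is Maurey's martingale argument. Reveal the entries one at a time. For two possible values of the next entry, swapping those values matches the two sets of completions. So each of the $n$ orthogonal martingale increments has norm at most $\kappa$. ∎

**Proposition 3** (Azagra et al., 2017, Theorem 2.4; Taylor et al., 2017, for finite families). *Suppose a family of triples $(x,G,V)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ satisfies*

$$V-V'-\langle G',x-x'\rangle\ge\tfrac12\|G-G'\|^2$$

*for every ordered pair. Then some convex $1$-smooth $\varphi$ has $\varphi(x)=V$ and $\nabla\varphi(x)=G$ for all the triples.*

The hypothesis forces triples with the same $x$ to coincide. If all $\|G\|\le1$, we may also take $\varphi$ to be $1$-Lipschitz. Indeed, infimal convolution with $\|\cdot\|$ restricts the conjugate to the unit ball, which preserves its strong convexity and the prescribed triples.

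## B Proof of Lemma 1

We prove a version in which the two runs may also differ in one loss. Primes denote the second run. Suppose $f_i=f_i'$ except possibly at position $j$, and put

$$\Delta^i=x^i-x'^i,\qquad p_i=\nabla f_i(x^i)-\nabla f_i'(x'^i),\qquad q_i=\nabla f_i(y)-\nabla f_i'(y').$$

Let $p^\circ,q^\circ$ be these lists with entry $j$ set to zero, and let $M=\|p_j\|+\|q_j\|$. If no loss differs, take $p^\circ=p$, $q^\circ=q$ and $M=0$. Define

$$\beta^2=\frac1n\sum_{i<n}\|B^i(q^\circ)\|^2,\qquad\Gamma=\min\{\alpha\beta^2,\ \alpha^3(U^2+U'^2)\}.$$

Set $E^i=\Delta^0-\gamma\sum_{k<i}p_k^\circ$. By (1), $\Delta^i=\Delta^0-\gamma\sum_{k<i}p_k+B^i(q)$. Therefore $\|\Delta^i-E^i\|\le\|B^i(q^\circ)\|+\gamma M$. Since $\langle p_i^\circ,\Delta^i\rangle\ge\|p_i^\circ\|^2$,

$$\begin{aligned}\|E^n\|^2&=\|\Delta^0\|^2-2\gamma\sum_i\langle p^\circ_i,E^i\rangle+\gamma^2\sum_i\|p_i^\circ\|^2\\&\le\|\Delta^0\|^2-\tfrac32\alpha|p^\circ|^2+2\alpha|p^\circ|(\beta+\gamma M)\\&\le\|\Delta^0\|^2+\big(2\alpha|p^\circ|\beta-\alpha|p^\circ|^2\big)+\gamma^2M^2.\end{aligned}$$

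The bracket is at most $\alpha\beta^2$. Also $|q^\circ|\le|p^\circ|+U+U'$, and $\beta\le\alpha|q^\circ|/2$ by Proposition 1. So the bracket is also at most

$$\alpha^2|p^\circ|(U+U')-\tfrac\alpha2|p^\circ|^2\le\tfrac12\alpha^3(U+U')^2\le\alpha^3(U^2+U'^2).$$

Thus $\|E^n\|^2\le\|\Delta^0\|^2+\Gamma+\gamma^2M^2$.

If no loss differs, then $\Delta^n=E^n$. Both claims of Lemma 1 now follow from Proposition 1 and $|q^\circ|\le\|\Delta^0\|$. ∎

If one loss differs, then $\Delta^n=E^n-\gamma p_j$. Young's inequality gives, for every $\tau\ge1$,

$$\|\Delta^n\|^2\le(1+1/\tau)\big(\|\Delta^0\|^2+\Gamma\big)+4\tau\gamma^2M^2. \tag{2}$$

The bound $\Gamma\le\alpha^3\|\Delta^0\|^2/4$ still holds.

## C Proof of Theorem 1

Consider an epoch from $y$ to $y^+$. Put

$$e=y^+-y,\quad g=\nabla f(y),\quad g^+=\nabla f(y^+),\quad b=\langle g^+-g,e\rangle,\quad v_i=\nabla f_i(x^i)-\nabla f_i(y).$$

Then $U=|v|$, $e=-\alpha(g+\bar v)$ and $x^i=y+\frac ine-B^i(v)$.

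**Gradient variation.** By Appendix A and monotonicity of $\nabla f_i$ along the segment,

$$\|\nabla f_i(y+\tfrac ine)-\nabla f_i(y)\|^2\le\langle\nabla f_i(y^+)-\nabla f_i(y),e\rangle.$$

The right sides average to $b$. Proposition 1 then gives $U\le\sqrt b+\alpha U/2$, so

$$U\le\tfrac43\sqrt b\le\tfrac43\|e\|. \tag{3}$$

**Gradient norm.** Using $g=-e/\alpha-\bar v$ and $\|g^+-g\|^2\le b$,

$$\|g^+\|^2-\|g\|^2\le-\frac{2b}\alpha+2\sqrt b\,U+b\le-\frac{2b}\alpha+\frac{11b}3\le-\frac b{6\alpha}.$$

With (3), this gives $U^2\le11\alpha(\|g\|^2-\|g^+\|^2)$. So the gradient norm is nonincreasing, and the bound on $\sum U_t^2$ follows by telescoping.

**Function value.** As in Mishchenko et al. (2020), we compare with the end of the epoch. Convexity and smoothness give

$$\langle\nabla f_i(x^i),y^+-w\rangle\ge f_i(y^+)-f_i(w)-\tfrac12\|y^+-x^i\|^2.$$

Here $\|y^+-x^i\|\le\|e\|+\alpha U/2\le\frac43\|e\|$. Substitute $e=-\gamma\sum_i\nabla f_i(x^i)$ into the identity $\|y-w\|^2=\|y^+-w\|^2-2\langle e,y^+-w\rangle+\|e\|^2$. Since $16\alpha/9\le1$,

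$$\|y^+-w\|^2\le\|y-w\|^2-2\alpha\big(f(y^+)-f(w)\big). \tag{4}$$

Take $w=y$ and use $\alpha\|g\|\le\|e\|+\alpha U\le\frac53\|e\|$ to get

$$f(y^+)\le f(y)-\tfrac\alpha6\|g\|^2. \tag{5}$$

So $f(x_t)$ is nonincreasing, and summing (4) gives the bound on $f(x_T)$. ∎

## D Proof of Theorem 2

One coordinate of the iterate will decay deterministically and serve as a clock. Epoch 0 records the sample, and epoch 1 turns the record into a tiny displacement in a direction specific to that sample. Later epochs amplify this displacement, which only unseen examples penalize. We first prescribe gradients along all the possible trajectories, and then show that smooth convex losses with these gradients exist.

### D.1 Parameters

We take $L=2$ and $R=1$. The general case follows by using $\frac12LR^2\ell(x/R;z)$. Put $\eta=\gamma n=\alpha/2$ and assume that $n$ exceeds a large absolute constant.

Examples are uniform on $\{1/n^3,2/n^3,\dots,1\}$. After relabeling, epoch 0 processes $S=(z_0,\dots,z_{n-1})\in\mathbb R^n$ in this order. Call $S$ *regular* if its entries are distinct, which happens with probability at least $1-1/n$.

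There are at most $n^{3n}$ regular samples. Random sign vectors and Hoeffding's inequality therefore provide unit vectors $u_S\in\mathbb R^m$, with $m=O(n\log n)$, such that

$$|\langle u_S,u_{S'}\rangle|\le1/400\qquad(S\ne S').$$

Set

$$k=\lfloor n/5\rfloor,\qquad k_0=\lceil n/1000\rceil,\qquad\nu=2\gamma(k-k_0)(\eta/2400)^2,\qquad K=\Big\lceil\frac{\log(8n^6/\eta^2)}{\log(1+\nu)}\Big\rceil,$$

$$N=2K+2,\qquad\mu=\frac1{4\eta(N+1)},\qquad\delta^2=10^{-10}\mu^3\eta^2,\qquad\lambda=\frac\delta{2n},\qquad\lambda'=\frac{\gamma\lambda}2.$$

Then $\nu\asymp\eta^3$, $N\asymp\eta^{-3}\log n$, $\mu\asymp\eta^2/\log n$ and $\mu\le1/2$. Choose $C$ so that the permutations of the first $N$ epochs are among those fixed.

Define amplitudes by

$$P_2=\delta(1+\nu)^{-K},\qquad a_t=\min\{P_t,\delta\},\qquad P_{t+1}=P_t+\nu a_t^2/P_t\quad(2\le t<N).$$

They grow by the factor $1+\nu$ until $P_{K+2}=\delta$. In each remaining epoch, $P_t^2$ grows by at least $2\nu\delta^2$ and $P_t$ by at most $\nu\delta$. Hence

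$$\frac{P_2}\gamma\le\frac{\lambda'}{2n^3},\qquad P_N\lesssim\delta\log n,\qquad P_N^2\ge2\nu K\delta^2\asymp\frac{\eta^8}{\log^2n}. \tag{6}$$

In particular $P_N\le1$.

### D.2 Prescribed Gradients

Write $x=(c,w)$, where $c\in\mathbb R$ is the clock and $w=(w_0,w_1,w_2)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^m$. Start at $x_0=(1,0)$. For $g\in\mathbb R^2$, let $g\otimes u_S=(0,g_1u_S,g_2u_S)$. Position $i$ of epoch $t$ has *time* $\tau=tn+i$.

A *query* of $z$ is a pair $(S,\tau)$, with $S$ regular and containing $z$, such that $\tau$ is a multiple of $n$, or $z$ is processed at time $\tau$, or $\tau\ge Nn$. This covers every gradient evaluation, whatever the later permutations are.

Each query receives an affine function $A(w)$, its *label*. The gradient prescribed at that query is $(2\mu c,\nabla A)$. Labels are zero except in the following three cases.

**Recording.** For $\tau<n$, set $A(w)=-\lambda z\,(w_0)_\tau$.

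**Decoding.** For $\tau=n+k$, set

$$A(w)=\lambda'\big(\langle S,w_0\rangle-\tfrac12\gamma\lambda\|S\|^2\big)-(P_2/\gamma)\langle u_S,w_1\rangle.$$

**Amplifying.** In epoch $2\le t<N$, consider the blocks of positions $I_1=[k,2k)$, $I_2=[2k,3k)$ and $I_3=[3k,4k)$. In each block choose $k-k_0$ positions whose examples were not among the last $k_0$ processed in epoch $t-1$. The choice depends only on the permutations. Call these examples *carriers*.

Put $\zeta=\eta a_t/2400$. A carrier receives the label $A(w)=\langle g\otimes u_S,w\rangle-2\|g\|^2$, where

$$g=\begin{cases}g^0=\frac{a_t}8\,(a_t/P_t,\ 1)&\text{at time }tn,\\ g^-=(-\zeta^2/P_t,\ -\zeta)&\text{when it is processed, if its position is in }I_1,\\ g^+=(-\zeta^2/P_t,\ \zeta)&\text{when it is processed, if its position is in }I_3.\end{cases}$$

By the choice of carriers, an amplifying query of $z$ is at least $k_0$ time steps from every other query of $z$ with the same $S$. We also have

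$$\frac{a_t^2}{64}\le\|g^0\|^2\le\frac{a_t^2}{32},\qquad\zeta^2\le\|g^\pm\|^2\le2\zeta^2.$$

### D.3 The Trajectory

Run (1) with the prescribed gradients.

**The clock.** We have $c_\tau=(1-2\gamma\mu)^\tau$. Up to time $(N+1)n$, the clock is at least $1/2$ and falls by at least $\gamma\mu$ per step.

**Epochs 0 and 1.** During epoch 0, Proposition 1 gives $\|w_0\|\le\gamma\lambda\sqrt n+\eta\lambda/2\le\lambda$. The SVRG corrections sum to zero, so the epoch ends at $w=(\gamma\lambda S,0,0)$. In epoch 1 only the decoding step changes $w$, and it leads to $(\gamma(\lambda-\lambda')S,\,P_2u_S,\,0)$. Afterwards $w_0$ is constant.

At all times $(w_1,w_2)=(Pu_S,Qu_S)$, where $W_\tau=(P,Q)\in\mathbb R^2$ does not depend on $S$.

**Amplifying epochs.** Suppose epoch $t$ starts at $W_{tn}=(P_t,0)$. Let $g_l\in\{0,g^-,g^+\}$ be the vector prescribed at position $l$. Then

$$W_{tn+i}=(P_t,0)-\eta\chi_i\,g^0-\gamma\sum_{l<i}g_l,\qquad\chi_i=\frac1n\sum_{\text{carrier positions }l}\Big(\frac in-\mathbf 1[l<i]\Big).$$

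Since $\chi_n=0$, the epoch ends at $(P_t+2\gamma(k-k_0)\zeta^2/P_t,\,0)=(P_{t+1},0)$. By induction, every amplifying epoch starts as supposed.

Clearly $|\chi_i|\le1$. If all $3k$ positions were carriers, we would have $\chi_i=(3ki/n-i+k)/n$ on $[k,4k]$. This expression decreases in $i$. As $n\to\infty$, it tends to $1/25$ at $i=2k$ and to $-1/25$ at $i=3k$. The omitted positions change it by at most $3k_0/n$, which tends to $0.003$. Hence $\chi_i\ge1/30$ on $I_1$ and $\chi_i\le-1/30$ on $I_3$.

The term $-\eta\chi_ig^0$ contributes $-300\chi_i\zeta$ to $Q$, and the last sum contributes a number in $[0,\zeta]$. So throughout the epoch,

$$|P|\le2P_t,\qquad|Q|\le301\zeta\le a_t,\qquad Q\le-9\zeta\ \text{ on }I_1,\qquad Q\ge10\zeta\ \text{ on }I_3.$$

This is where variance reduction is used. The correction moves $Q$ first to one side and then to the other, and each time the carriers' push back toward zero also increases $P$.

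**Bounds on the labels.** Every amplifying vector $g$, prescribed at time $\tau$, satisfies

$$\langle g,W_\tau\rangle\ge3\|g\|^2,\qquad|\langle g,W_{\tau'}\rangle|\le400\|g\|^2\quad\text{whenever }|\tau'-\tau|<k_0. \tag{7}$$

For $g^\pm$, the time $\tau'$ lies in the same epoch. The first quantity is at least $7\zeta^2$ and the second is at most $303\zeta^2$. For $g^0$, the time $\tau'$ lies in epoch $t-1$ or $t$. The first quantity equals $a_t^2/8$, and the second is at most $3a_t^2/8$ because $P_t$ and $a_t$ are nondecreasing.

Moreover, $\|g\|\le\delta$, each step moves $W$ by at most $\gamma\delta$, and $W$ is constant from time $Nn$ on.

Call the recording and decoding labels *small*. At $w=0$ and at every point of every trajectory, they satisfy

$$|A(w)|\le\lambda^2,\qquad\|\nabla A\|\le\lambda. \tag{8}$$

For recording labels this follows from $\|w_0\|\le\lambda$. For decoding labels, (6) and $\|w_1\|\le2P_N$ give $|A(w)|\lesssim\lambda^2/\sqrt n$ and $\|\nabla A\|\lesssim\lambda/\sqrt n$.

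### D.4 Existence of the Losses

Fix $z$. Add one more query at the origin, with label zero and time $\infty$. To each query, located at its trajectory point $(c,w)$, attach the value $\mu c^2/2+A(w)$ and the gradient $(\mu c,\nabla A)$. The other half of the prescribed clock gradient is added in D.5.

For two queries, the second one primed, the condition of Proposition 3 reads

$$\tfrac12(\mu-\mu^2)(c-c')^2+A(w)-A'(w)\ge\tfrac12\|\nabla A-\nabla A'\|^2. \tag{9}$$

This is clear if both labels are zero, so assume they are not. Truncate both times at $(N+1)n$, and let $J$ be the absolute difference of the results. Then $|c-c'|\ge\gamma\mu J$, so (9) follows from

$$10^9\delta^2(J/n)^2+\big[A(w)-\|\nabla A\|^2\big]-\big[A'(w)+\|\nabla A'\|^2\big]\ge0. \tag{10}$$

By (7), the first bracket is nonnegative when $A$ is zero or amplifying. If $J<k_0$, neither time was truncated.

*Case 1: $J\ge k_0$.* The first bracket is at least $-\delta^2$, by (8) for small labels. We claim that the second is at most $\delta^2(400+J/n)$. This is immediate if $A'$ is zero or small, or if the first query is the origin. Otherwise $A'$ is amplifying with some vector $g'$, and the bracket is at most

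$$|\langle g',W_\tau\rangle|\le|\langle g',W_{\tau'}\rangle|+\delta\cdot\gamma\delta J\le\delta^2(400+J/n).$$

Since $J/n\ge10^{-3}$, (10) holds.

*Case 2: $J<k_0$ and one label is amplifying.* The other label is amplifying or zero, because small labels end at time $n+k$. If $S=S'$, the queries coincide by the choice of carriers, and (9) is trivial. If $S\ne S'$, the second bracket is zero when $A'=0$. When $A'$ is amplifying, (7) shows that it equals

$$\langle u_S,u_{S'}\rangle\langle g',W_\tau\rangle-\|g'\|^2\le0.$$

So (10) holds.

*Case 3: $0<J<k_0$ and neither label is amplifying.* By (8), the two brackets together cost at most $4\lambda^2=\delta^2/n^2$. So (10) holds.

*Case 4: $J=0$ and neither label is amplifying.* Both labels are recording, or both are decoding. They coincide in the first situation, and also in the second if $S=S'$. Otherwise $w=(\gamma\lambda S,0,0)$, and

$$A(w)-A'(w)=\lambda'^2\|S-S'\|^2,\qquad\tfrac12\|\nabla A-\nabla A'\|^2\le\tfrac12\lambda'^2\|S-S'\|^2+2(P_2/\gamma)^2.$$

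Since $\|S-S'\|\ge n^{-3}$, the first bound in (6) gives (9).

All the attached gradients have norm at most $1$. Proposition 3 therefore gives a convex, $1$-smooth, $1$-Lipschitz interpolant $\varphi_z$. It is nonnegative because its value and gradient vanish at the origin.

### D.5 The Population Risk

Let $H(s)=s^2/2$ for $0\le s\le1$ and $H(s)=s-1/2$ for $s>1$. Define

$$\mathcal C_z=\{v\in\mathbb R^m:\langle u_S,v\rangle\le P_N/4\text{ for all regular }S\not\ni z\},$$

$$\ell(x;z)=\varphi_z(x)+\mu H(|c|)+H\big(\operatorname{dist}(w_1,\mathcal C_z)\big).$$

The last term is the Moreau envelope of the distance to a closed convex set, so it is convex, $1$-smooth and $1$-Lipschitz. The last two terms act on separate coordinates. Thus $\ell(\cdot;z)$ is convex, $2$-smooth, $3$-Lipschitz, nonnegative and zero at $x_*=0$.

Let $S$ be regular and $z\in S$. Along the trajectory, $w_1=Pu_S$ with $|P|\le2P_N$. Near-orthogonality gives $w_1\in\mathcal C_z$, so the last term and its gradient vanish. By induction on time, SVRG receives exactly the prescribed gradients and follows the trajectory of D.3. In particular, $f(x_t)=\mu c_{tn}^2$ for $t\ge N$, which tends to zero.

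Now let $\hat x$ be a convex combination of the $x_t$. There are two possibilities.

- If at least half the weight is on $t<N$, then $\hat c\ge1/4$, and so $F(\hat x)\ge\mu/32$.
- Otherwise $\langle u_S,\hat w_1\rangle\ge P_N/2$. Every $z\notin S$ then has $\operatorname{dist}(\hat w_1,\mathcal C_z)\ge P_N/4$. Such $z$ have total probability at least $1/2$, so $F(\hat x)\ge P_N^2/64$.

In both cases $F(\hat x)\gtrsim\alpha^8/\log^2n$, by (6) and $\mu\asymp\eta^2/\log n$.

Finally, for SO-SVRG or a period $r\ge N$, the first $N$ epochs share one permutation. The permuted sample is again i.i.d., so the problem built for the identity order applies. ∎

## E Proofs of the Upper Bounds

### E.1 Bounds along One Run

Let $\xi=\|\nabla f(x_*)\|$, so that $\mathbb E\xi^2=\sigma_*^2/n$, and let $h_t=D_f(x_t,x_*)$. Convexity gives $f(x)-f(x_*)\ge-\xi\|x-x_*\|$. Inserting this into (4) gives $\|x_{t+1}-x_*\|\le\|x_t-x_*\|+2\alpha\xi$. So, for $t\ge1$,

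$$\|x_t-x_*\|\le R+2\alpha t\xi,\qquad-\xi(R+2\alpha t\xi)\le f(x_t)-f(x_*)\le\frac{R^2}{2\alpha t}.$$

Together with the sum of (4) and $h_0\le R^2/2$, these give

$$h_t\lesssim\frac{R^2}{\alpha t}+\alpha t\xi^2,\qquad\sum_{s<t}h_s\lesssim\frac{R^2}\alpha+\alpha t^2\xi^2. \tag{11}$$

By (5) and monotonicity of the gradient norm,

$$\frac{\alpha t}6\|\nabla f(x_{2t})\|^2\le f(x_t)-f(x_{2t})\lesssim\frac{R^2}{\alpha t}+\alpha t\xi^2.$$

Also $\|\nabla f(x_t)\|\le\|\nabla f(x_0)\|\le R+\xi$. Therefore, for all $t\ge0$,

$$\mathbb E\|\nabla f(x_t)\|^2\lesssim\frac{R^2}{(1+\alpha t)^2}+\frac{\sigma_*^2}n. \tag{12}$$

Lastly, the map $x\mapsto x-\gamma(\nabla f_i(x)-\nabla f_i(y))$ is nonexpansive and fixes $y$. So within any epoch,

$$\|x^i-y\|\le\alpha\|\nabla f(y)\|,\qquad U\le\alpha\|\nabla f(y)\|. \tag{13}$$

### E.2 From Stability to Excess Risk

We use the squared on-average stability of Lei & Ying (2020). Let $x_t^{(j)}$ be the run with the same permutations and with $z_j$ replaced by an independent copy. Put

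$$s_t=\frac1n\sum_j\mathbb E\|x_t-x_t^{(j)}\|^2.$$

Since $\mathbb E\nabla\ell(x_*;z)=0$, we have $\mathcal E(x)=\mathbb E_zD_{\ell(\cdot;z)}(x,x_*)$. The point $x_T^{(j)}$ is independent of $z_j$ and has the law of $x_T$. The function $D_{f_j}(\cdot,x_*)$ is convex, nonnegative and $1$-smooth. So Appendix A and (11) give

$$\mathbb E\,\mathcal E(x_T)=\frac1n\sum_j\mathbb E D_{f_j}(x_T^{(j)},x_*)\le2\mathbb Eh_T+s_T\lesssim\mathcal G_T+s_T. \tag{14}$$

It remains to bound $s_T$. Let $\Gamma_t$ and $m_t$ be the averages over $j$ of $\mathbb E\Gamma$ and $\mathbb EM^2$ in epoch $t$. By (2), for every $\tau\ge1$,

$$s_{t+1}\le(1+1/\tau)(s_t+\Gamma_t)+4\tau\gamma^2m_t,\qquad s_0=0. \tag{15}$$

Let $v_j$ be the vector of Appendix C belonging to example $j$. Then $M$ is at most $2\|\nabla f_j(x_t)\|+\|v_j\|$ plus the same expression for the second run, which has the same law. Also

$$\|\nabla f(x_t)\|^2\le\frac1n\sum_j\|\nabla f_j(x_t)\|^2\le\frac2n\sum_j\|\nabla f_j(x_*)\|^2+4h_t.$$

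With (13), this gives $m_t\lesssim\sigma_*^2+\mathbb Eh_t$. Hence, by (11), for integers $1\le\tau\le T\le n/\alpha$,

$$\tau\gamma^2\sum_{t<\tau}m_t\lesssim\tau\gamma^2\Big(\tau\sigma_*^2+\frac{R^2}\alpha\Big)\le\frac{\alpha\tau}n\,\mathcal G_T. \tag{16}$$

### E.3 Proof of Theorem 3

Let $\Lambda=\log n$ if $\alpha^8\ge1/n$, and $\Lambda=1$ otherwise. Put $t_0=\lceil\Lambda/\alpha^3\rceil$ and $\tau=\min\{t_0,T\}$. Using $\Gamma_t\le\alpha^3s_t/4$ in (15), together with (16),

$$s_\tau\lesssim e^{\Lambda/4}\,\frac{\alpha\tau}n\,\mathcal G_T\lesssim\mathcal G_T.$$

For $\Lambda=1$, the last step uses $\alpha\tau\le n$. For $\Lambda=\log n$, it uses $e^{\Lambda/4}=n^{1/4}$ and $\alpha\tau\lesssim\alpha^{-2}\log n\le n^{1/4}\log n$.

If $T\le t_0$, we are done by (14). Otherwise apply (15) from $t_0$ to $T$, now with $\tau=T$ and $\Gamma_t\le2\alpha^3\mathbb EU_t^2$. Theorem 1, (12) and (16) give

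$$s_T\lesssim\mathcal G_T+\alpha^4\,\mathbb E\|\nabla f(x_{t_0})\|^2\lesssim\mathcal G_T+\frac{\alpha^8R^2}{\Lambda^2}.$$

When $\alpha^8<1/n$, the last term is at most $R^2/n\le\mathcal G_T$. In both cases (14) gives the claim. ∎

### E.4 Proof of Theorem 4

Under RR, the permutation of epoch $t$ is independent of both samples and both current iterates. Proposition 1 therefore gives $\Gamma_t\le\alpha^3s_t/(2n)$. Since $T\le n/\alpha$, the factor $(1+1/T)^T(1+\alpha^3/(2n))^T$ is bounded. So (15) and (16) with $\tau=T$ give $s_T\lesssim\mathcal G_T$, and (14) completes the proof. ∎

### E.5 Proof of Theorem 5

If $\alpha^8<1/n$, Theorem 3 suffices, so assume $\alpha^8\ge1/n$. The iterate now depends on the permutation in use. We show that it stays close to a point that does not.

Consider the epochs $s\le t<s+r$ that share a permutation $\pi$. Define an auxiliary run by $y_s=x_s$ and $y_{t+1}=\Phi_{\rho^t}(y_t)$, where the $\rho^t$ are fresh independent uniform permutations. The sample and this run are jointly independent of $\pi$. By Theorem 1, $\|\nabla f(y_t)\|\le\|\nabla f(x_s)\|$.

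**The auxiliary run stays close.** A transposition changes two steps of (1). By (13), each changed step contributes at most $2\gamma\alpha\|\nabla f(y)\|$ to the distance between the two epochs, and all steps are nonexpansive. Proposition 2 thus gives, for fixed $y$ and independent uniform $\pi,\rho$,

$$\mathbb E\|\Phi_\pi(y)-\Phi_\rho(y)\|^2\le\frac{32\alpha^4}n\|\nabla f(y)\|^2.$$

By Lemma 1,

$$\|x_{t+1}-y_{t+1}\|\le(1+\alpha^3/4)^{1/2}\|x_t-y_t\|+\|\Phi_\pi(y_t)-\Phi_{\rho^t}(y_t)\|.$$

Minkowski's inequality now yields

$$\mathbb E\|x_t-y_t\|^2\le32\,e^{\alpha^3r/4}\,\frac{r^2\alpha^4}n\,\mathbb E\|\nabla f(x_s)\|^2. \tag{17}$$

**Stability.** Define $y_t^{(j)}$ in the same way for the modified sample, and let $\epsilon=\|x_t-y_t\|+\|x_t^{(j)}-y_t^{(j)}\|$. Let $\tilde q$ be the list $q^\circ$ of Appendix B, computed at $y_t,y_t^{(j)}$ in place of $x_t,x_t^{(j)}$. Indexed by examples, $\tilde q$ is independent of $\pi$, and

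$$|q^\circ-\tilde q|\le\epsilon,\qquad|\tilde q|\le\|x_t-x_t^{(j)}\|+\epsilon.$$

Apply the random-order part of Proposition 1 to $\tilde q$ and the deterministic part to $q^\circ-\tilde q$. This gives

$$\Gamma_t\le\frac{2\alpha^3}n\,s_t+8\alpha^3\,\mathbb E\|x_t-y_t\|^2.$$

Use (15) and (16) with $\tau=T$, followed by (17) and (12). For $t\ge r$, the block containing $t$ starts at some $s\ge t/2$, so

$$s_T\lesssim\mathcal G_T+e^{\alpha^3r/4}\,\frac{\alpha^7r^2}n\Big[\Big(r+\frac1\alpha\Big)R^2+\frac{T\sigma_*^2}n\Big].$$

Finally, $\alpha^3r\le\frac12\log n$ and $\alpha^{-2}\le n^{1/4}$. The second term is therefore at most a constant times

$$n^{1/8}\log^3n\,\Big(\frac{R^2}{n^{3/4}}+\frac{\alpha T\sigma_*^2}{n^2}\Big)\lesssim\frac{R^2}{\sqrt n}+\mathcal G_T.$$

Inequality (14) completes the proof. ∎
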